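# A Logarithmic Law for the Minimum Value of Some Control Constrained Navier-Stokes Problems at High Reynolds Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum value of a box constrained optimal control problem for two-dimensional no-slip flow is studied as the viscosity $\nu$ tends to zero. The objective contains the enstrophy with weight $\alpha_R/2$. If the constraints force a circulation $D$ near the smooth wall during a time $T$, the minimum value is at least $4\sqrt2\,\alpha_RTD\log(1/\nu)-C$. This bound is attained up to $O(1)$ in a periodic channel with constant streamwise bounds, and for a family of boxes in simply connected domains with a flat wall segment. These two results require smooth, compactly supported initial data and a wall-normal control bound that is a large multiple of a negative power of the wall distance. In the channel, large constant wall-normal bounds give the coefficient up to a factor $1+\epsilon$. The constant comes from a sharp Hardy inequality for the Reynolds stress.

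## 1 Introduction

Sensitivity analysis describes how an optimally controlled flow reacts to a small change of the Reynolds number. Applications often involve very large Reynolds numbers, where two questions arise that a local theory leaves open:

- How fast does the optimal cost grow if the control constraints force the production of vorticity at the wall?
- Does the coercivity condition behind the local theory still hold at global minimizers?

We study these questions for the problem of Griesse, Hintermüller and Hinze [11], which is to

$$\text{minimize }J(y,u)=\frac{\alpha_Q}2\|y-y_Q\|^2_{L^2(Q)}+\frac{\alpha_T}2\|y(T)-y_T\|^2_{L^2(\Omega)}+\frac{\alpha_R}2\|\operatorname{curl}y\|^2_{L^2(Q)}+\frac\gamma2\|u\|^2_{L^2(Q)}\tag{1}$$

on $Q=\Omega\times(0,T)$, subject to

$$y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla\pi=u,\quad \operatorname{div}y=0,\quad y|_{\partial\Omega}=0,\quad y(0)=y_0,\tag{2}$$

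and the componentwise constraints

$$a(x)\le u(x,t)\le b(x).\tag{3}$$

Here $\alpha_R,\gamma>0$ and $\alpha_Q,\alpha_T\ge0$. We write $\Phi(\nu)$ for the global minimum value, with all other data fixed.

As an example, let a fluid start from rest in a channel under a streamwise force $u_1\ge d>0$. Every parallel flow then costs at least $c\nu^{-1/2}$. We show that a sufficiently large wall-normal force, bounded independently of $\nu$, reduces the cost to order $\log(1/\nu)$, and that no admissible control achieves a lower order.

Our main result is the expansion

$$\Phi(\nu)=4\sqrt2\,\alpha_R\,T\,D\,\log\frac1\nu+O(1),\tag{4}$$

where $D$ is the wall circulation enforced by (3), in the sense of Assumption 4.1. The inequality "$\ge$" holds in every smooth bounded domain and in the channel. Equality is proved for smooth, compactly supported $y_0$ and sufficiently wide wall-normal bounds, in the settings of Theorems 5.4(a) and 7.1.

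Several lines of earlier work are relevant. Enstrophy minimization was treated by Abergel and Temam [1]. Lipschitz stability of optimal controls is proved in [16, 18], and [11] adds directional derivatives and a Taylor expansion of the local value function. These results concern a fixed positive viscosity. As $\nu\to0$, convergence to a classical Euler flow is characterized by vanishing dissipation near the wall [13] and by the formation of a vortex sheet there [14]. These criteria do not determine the least possible enstrophy. At fixed flux, laminar channel flow minimizes the long-time average of the net power [3, 10], in contrast to what we find for (1). We know of no earlier determination of the growth of $\Phi$.

We also borrow several ideas. Vorticity production at a wall and its transport into the fluid are described by Lighthill [15] and Eyink [9]. Velocities proportional to the square root of the wall distance occur in Stratford's boundary layer with zero wall stress [17]. Testing the equation with a wall profile is the idea behind Kato's criterion [13] and the background method [7]. Hierarchies of wall eddies were used by Busse [4] and, for passive heat transport, by Doering and Tobasco [8]. Producing a desired force through the nonlinearity is familiar from [2, 6]. Here the eddies must solve (2) with a force obeying (3), and their cost must match the lower bound up to $O(1)$.

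Section 2 fixes the setting. The Hardy inequality is proved in Section 3 and yields the lower bounds of Section 4. Section 5 constructs matching controls in the channel. Section 6 deduces an inviscid limit with no-slip boundary values and, for translation invariant data with $D>0$, the failure of coercivity. Section 7 transfers the construction to bounded domains.

## 2 Preliminaries

Throughout, $\Omega$ is a bounded $C^\infty$ domain in $\mathbb R^2$ or the channel $(\mathbb R/2\pi\mathbb Z)\times(0,2)$, where the pressure is periodic as well. The spaces $H$ and $V$ are the closures in $L^2$ and $H^1$ of the solenoidal fields in $C_0^\infty(\Omega)^2$. We assume $y_0\in V$, $y_T\in H$, $y_Q\in L^2(Q)^2$, and $a\le b$ in $L^2(\Omega)^2$. The controls satisfying (3) form the set $U_{\rm ad}$. Each of them has a unique state, and global minimizers exist; see [1, 11].

We put

$$z=\operatorname{dist}(x,\partial\Omega),\qquad \delta=\nu^{2/3},\qquad \kappa=12\sqrt2,\qquad E(y)=\int_Q|\nabla y|^2 .$$

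The viscosity is always small. Constants $C,c>0$, and those implied by $\lesssim$ and $O(\cdot)$, are independent of $\nu$ and $u$.

Since $\|\operatorname{curl}y\|_{L^2}=\|\nabla y\|_{L^2}$ on $V$, and $\|y(t)\|_{L^2}\le\|y_0\|_{L^2}+\int_0^t\|u\|_{L^2}$, every admissible pair satisfies

$$0\le J(y,u)-\frac{\alpha_R}2E(y)\le C.\tag{5}$$

Thus (4) says that the least value of $E$ is $\kappa TD\log(1/\delta)+O(1)$.

For solenoidal $C^1$ fields $\xi$ with compact support in $\Omega\times[0,T)$, the state equation gives

$$\int_Qu\cdot\xi=\int_Q\big(\nu\nabla y:\nabla\xi-y\cdot\xi_t-y\cdot(y\cdot\nabla)\xi\big)-\int_\Omega y_0\cdot\xi(0).\tag{6}$$

We use Hardy's inequality $\|y/z\|_{L^2}\lesssim\|\nabla y\|_{L^2}$ on $V$ freely. We also fix $A\in C^\infty(\mathbb R)$ with

$$A=0\text{ on }(-\infty,1],\qquad A=1\text{ on }[2,\infty),\qquad\int_0^2(A^2-1)=0.\tag{7}$$

**Lemma 2.1 (Heat Semigroup)** *Let $\mathcal T_r$ be the Dirichlet heat semigroup on $(0,2)$. For $h\in C^2[0,2]$ put $\|h\|_*=\sum_{i\le2}\|z^ih^{(i)}\|_\infty$, where $z$ is the distance to $\{0,2\}$. Then, for all $r>0$,*

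$$\|\mathcal T_rh\|_*\lesssim\|h\|_*,\qquad\|(\mathcal T_rh)'\|_\infty\lesssim r^{-1/2}\|h\|_\infty.$$

*Proof:* The function $\mathcal T_rh$ is the convolution of a Gaussian with the odd periodic extension of $h$. This gives the second estimate.

For the first, fix a point with wall distance $z$. Split the extension smoothly into a part supported within distance $z/2$ of this point and a part vanishing within distance $z/4$. The $i$-th derivative of the first part is $O(z^{-i}\|h\|_*)$. For the second part, use that the $i$-th derivative of the Gaussian has $L^1$ norm $O(z^{-i})$ outside $(-z/4,z/4)$, uniformly in $r$. $\square$

## 3 A Sharp Hardy Inequality for the Reynolds Stress

Solenoidality is known to improve the constant in the Hardy-Leray inequality [5]. We need a different inequality, for the product of the tangential and normal velocities. For complex $\varphi\in H_0^2(0,\infty)$ define

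$$N(\varphi)=\int_0^\infty\big(|\varphi''|^2+2|\varphi'|^2+|\varphi|^2\big)\,dz,\qquad K(\varphi)=\int_0^\infty\frac{\operatorname{Im}(\varphi'\overline\varphi)}{z^2}\,dz .$$

**Theorem 3.1** *We have $\kappa|K(\varphi)|\le N(\varphi)$. Moreover, $\kappa K(\varphi_*)=N(\varphi_*)$ for*

$$\varphi_*(z)=c_*\,z^2e^{-z}\int_0^\infty\Big(1+\frac zr\Big)^{\mathrm i\sqrt2}e^{-2r}\,dr,\qquad c_*\ne0 .\tag{8}$$

*Proof:* Put $p(\zeta)=(1+\zeta^2)^2$ and

$$G(\zeta)=\frac{\zeta-\sqrt2}{(1+\zeta^2)^2}\,e^{2\sqrt2\arctan\zeta}.$$

Differentiation gives

$$pG'=\Big(\frac{6\sqrt2\,\zeta}{1+\zeta^2}-3\Big)e^{2\sqrt2\arctan\zeta},\qquad-(pG')'=\kappa\zeta G.\tag{9}$$

(This equation is a form of the trigonometric Rosen-Morse problem; compare [12].)

Let $\varphi\in C_0^\infty(0,\infty)$ and $g=\varphi/z$, extended by zero, and write $\hat g(\zeta)=\int ge^{-\mathrm iz\zeta}dz$. After multiplying $\varphi$ by a constant of modulus one, we may assume $\operatorname{Re}\hat g(\sqrt2)=0$. Set $h(z)=g(z)+\overline{g(-z)}$. The two half-lines contribute equally to $\int_{\mathbb R}|(1-\partial_z^2)(zh)|^2$ and to $\operatorname{Im}\int_{\mathbb R}h'\overline h$. Hence Plancherel's theorem yields

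$$4\pi\big(N(\varphi)-\kappa K(\varphi)\big)=\int_{\mathbb R}\big(p|\hat h'|^2-\kappa\zeta|\hat h|^2\big)\,d\zeta.\tag{10}$$

The function $\hat h=2\operatorname{Re}\hat g$ vanishes at the only zero of $G$, which is simple. So $v=\hat h/G$ is smooth and rapidly decreasing. By (9) and integration by parts, the right side of (10) equals $\int pG^2|v'|^2\ge0$. Complex conjugation changes the sign of $K$, so the inequality follows by density.

For the equality case, define $h$ by $\hat h=G$. Then $h(-z)=\overline{h(z)}$, $h\in H^2(\mathbb R)$ and $zh\in H^3(\mathbb R)$. We have $G=-\frac12G_0'$ with

$$G_0=\frac{e^{2\sqrt2\arctan\zeta}}{1+\zeta^2}=\big|(1+\mathrm i\zeta)^{-1-\mathrm i\sqrt2}\big|^2 .$$

Up to a constant, $(1+\mathrm i\zeta)^{-1-\mathrm i\sqrt2}$ is the transform of $z^{\mathrm i\sqrt2}e^{-z}\mathbf 1_{z>0}$. By the convolution theorem, $zh$ therefore has the form (8) on $z>0$. In particular, it belongs to $H_0^2(0,\infty)$. Identity (10) applies to it, and the right side vanishes by (9). $\square$

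We choose $c_*$ so that $K(\varphi_*)=1$ and $N(\varphi_*)=\kappa$. Differentiation under the integral in (8) shows that

$$\big|(z\partial_z)^i(\varphi_*/z^2)\big|\le C_ie^{-z/2}\qquad(i\ge0).\tag{11}$$

**Corollary 3.2 (Reynolds Stress)** *Every real $\psi\in H_0^2\big((\mathbb R/L\mathbb Z)\times(0,\infty)\big)$ satisfies*

$$\kappa\Big|\iint\frac{\psi_s\psi_z}{z^2}\,ds\,dz\Big|\le\iint\big(\psi_{ss}^2+2\psi_{sz}^2+\psi_{zz}^2\big)\,ds\,dz .$$

*Proof:* Write the Fourier coefficient of $\psi$ at frequency $k\neq0$ as $\varphi(|k|z)$. Its contributions to the two integrals are $\pm L|k|^3K(\varphi)$ and $L|k|^3N(\varphi)$. The zero mode does not contribute on the left. $\square$

## 4 Lower Bounds for the Minimum Value Function

For a component $\Gamma$ of $\partial\Omega$, let $\Gamma_z$ be the parallel curve at distance $z$, and let $\Omega_\ell=\bigcup_{0<z<\ell}\Gamma_z$. A unit tangent $\tau$ of $\Gamma$ is extended constantly along normals.

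**Assumption 4.1 (Wall Circulation)** *For each $\Gamma$ there are an orientation $\tau$ and a number $d_\Gamma\ge0$ such that*

$$\oint_{\Gamma_z}u\cdot\tau\ge d_\Gamma-Cz^{1/2}$$

*for all $u\in U_{\rm ad}$, almost all $t$ and almost all small $z$. We put $D=\sum_\Gamma d_\Gamma$.*

If $a,b\in C^{1/2}(\overline\Omega)^2$, this holds with $d_\Gamma$ equal to the distance from $0$ to the interval $\{\oint_\Gamma v\cdot\tau:a\le v\le b\}$.

We shall test (6) with a truncation of $\tau/z$. A slow truncation preserves the sharp constant and leaves a remainder that absorbs the other terms.

**Lemma 4.2 (Truncation)** *There are $\varepsilon\in(0,\frac12]$ and $\ell_0,c>0$, depending only on $\Omega$, with the following property. For $0<\ell\le\ell_0$ put*

$$\omega=\min\{1,(\delta/z)^\varepsilon+(z/\ell)^\varepsilon\},\qquad\chi=(1-\omega)^2,\qquad\xi=\frac{\chi^2}z\,\tau\quad\text{in }\Omega_\ell,$$

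*and extend $\xi$ by zero. Then $\operatorname{div}\xi=0$, and all $y\in V$ satisfy*

$$\kappa\Big|\int_\Omega y\cdot(y\cdot\nabla)\xi\Big|\le\int_{\Omega_\ell}|\nabla y|^2-c\int_{\Omega_\ell}\omega\Big(|\nabla y|^2+\frac{|y|^2}{z^2}\Big).$$

*Proof:* The field $\xi$ is solenoidal because $\tau=\pm\nabla^\perp z$. We may take $y\in C_0^\infty$. Let $s$ be arclength on $\Gamma$, and let $j=1+O(z)$ be the Jacobian of the coordinates $(s,z)$. There is a stream function $\psi$, vanishing near $\Gamma$, with $y\cdot\tau=\psi_z$ and $y\cdot\nabla z=-\psi_s/j$. Put

$$P(\psi)=\psi_{ss}^2+2\psi_{sz}^2+\psi_{zz}^2,\qquad\tilde P=P(\psi)+\frac{\psi_s^2+\psi_z^2}{z^2}+\frac{\psi^2}{z^4}.$$

The function $\chi$ is $C^{1,1}$ and vanishes unless $\delta<z<\ell$. On $(0,\ell)$ we have

$$|z\chi'|+|z^2\chi''|\le C\varepsilon\omega,\qquad 1-\chi^2\ge\omega,\qquad z\le\ell_0\omega.$$

Hence, with constants independent of $\varepsilon$ and of small $\ell_0$,

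$$\begin{aligned}
j|\nabla y|^2&=P(\psi)+O(\ell_0\omega\tilde P),\\
j\,y\cdot(y\cdot\nabla)\xi&=\chi^2\psi_s\psi_z/z^2+O((\varepsilon+\ell_0)\omega\tilde P),\\
P(\chi\psi)&=\chi^2P(\psi)+O(\varepsilon\omega\tilde P).
\end{aligned}$$

Since $\int\psi\psi_s\,ds=0$, we have $\int(\chi\psi)_s(\chi\psi)_z\,ds=\chi^2\int\psi_s\psi_z\,ds$. Corollary 3.2, applied to $\chi\psi$, now gives

$$\kappa\Big|\int_\Omega y\cdot(y\cdot\nabla)\xi\Big|\le\int_{\Omega_\ell}|\nabla y|^2-\iint\omega P(\psi)+C(\varepsilon+\ell_0)\iint\omega\tilde P,$$

where the double integrals extend over $0<z<\ell$.

The function $\omega z^{-1/2}$ is nonincreasing, so $\int_z^\ell\omega(r) r^{-2i}dr\le2\omega(z)z^{1-2i}$ for $i=1,2$. For $v$ vanishing near $0$, integration by parts and the Cauchy-Schwarz inequality give

$$\int_0^\ell\omega z^{-2i}v^2\le16\int_0^\ell\omega z^{2-2i}v_z^2 .$$

Thus $\iint\omega\tilde P\le C\iint\omega P(\psi)$ with an absolute constant. Since $j(|\nabla y|^2+|y|^2/z^2)\lesssim\tilde P$, it remains to choose $\varepsilon$ and $\ell_0$ small. $\square$

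**Theorem 4.3** *Under Assumption 4.1, every admissible state satisfies*

$$\int_{Q\cap\{z<\ell\}}|\nabla y|^2\ge\kappa TD\log\frac\ell\delta-C\qquad(0<\ell\le\ell_0),\tag{12}$$

*with $C$ independent of $\ell$. In particular, $\Phi(\nu)\ge4\sqrt2\,\alpha_RTD\log(1/\nu)-C$.*

*Proof:* Fix $\Gamma$. In (6) use the field of Lemma 4.2, with $\ell$ replaced by $\ell(t)=\ell(1-t/T)^2$. It vanishes for $t$ near $T$.

From $\chi^2\ge1-4\omega$ we get $\int\chi^2\,dz/z\ge\log(\ell(t)/\delta)-8/\varepsilon$. Assumption 4.1 therefore implies

$$\int_Qu\cdot\xi\ge Td_\Gamma\log(\ell/\delta)-C.$$

The initial term in (6) is at most $\|y_0/z\|_{L^1}$. On the support of $\xi$ we have $|\nabla\xi|\lesssim z^{-2}$, $|\xi_t|\lesssim\omega/(z(T-t))$ and $\omega\ge(\delta/z)^\varepsilon$. By Young's inequality,

$$\int_\Omega\big(\nu|\nabla y||\nabla\xi|+|y||\xi_t|\big)\le\frac c\kappa\int_{\Omega_{\ell(t)}}\omega\Big(|\nabla y|^2+\frac{|y|^2}{z^2}\Big)+C\frac{\nu^2}{\delta^3}+C\frac{\ell(t)}{(T-t)^2}.$$

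The last two terms are bounded, and the first is absorbed by the remainder in Lemma 4.2. Integrating in time and summing over $\Gamma$ proves (12). The bound on $\Phi$ follows from (5). $\square$

Logarithmic growth is also forced by small boxes containing the origin. In that case the wall pressure gradient produces the vorticity.

**Proposition 4.4 (Small Boxes)** *Let $\Omega$ be bounded, and suppose that $\mathcal I(y_0):=\int_\Omega y_0\cdot(\nabla^2q)y_0\ne0$ for some harmonic polynomial $q$. Then there are $M,c>0$ such that $|a|,|b|\le M$ implies $\Phi(\nu)\ge c\log(1/\nu)$ for small $\nu$.*

Taking $q=x_1x_2$ shows that the hypothesis holds on an open dense subset of $V$.

*Proof:* Otherwise there are $\nu_n\to0$ and solutions $(y_n,u_n)$ of (2) with $\|u_n\|_\infty\to0$ and $E(y_n)=o(\Lambda_n)$, where $\Lambda_n=\log(1/\nu_n)$. Write $\nabla q=\nabla^\perp\Theta$ with a polynomial $\Theta$, and set

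$$\xi_n=\nabla^\perp\big(\Theta\,A(3+4\Lambda_n^{-1}\log z)\big).$$

This field vanishes for $z\le\nu_n^{1/2}$ and equals $\nabla q$ for $z\ge\nu_n^{1/4}$. Moreover,

$$\|\xi_n\|_{L^1}\lesssim1,\quad\|\nabla\xi_n\|_{L^2}\lesssim\nu_n^{-3/4},\quad\|z(\xi_n-\nabla q)\|_{L^2}\lesssim\nu_n^{1/8},\quad|\nabla\xi_n-\nabla^2q|\lesssim\frac1{\Lambda_nz^2}.$$

Insert $\theta(t)\xi_n$ into (6), with $\theta\in C_0^\infty(0,T)$. Hardy's inequality and $\int_\Omega y_n\cdot\nabla q=0$ yield $\int_0^T\theta\,\mathcal I(y_n(t))\,dt\to0$.

For solenoidal $v\in C_0^\infty$, the equation gives $|(y_n(t)-y_0,v)|\le C_vt$. Together with the energy inequality, this implies

$$\|y_n(t)-y_0\|_{L^2}^2\le C_v't+C\|y_0-v\|_{L^2}.$$

Hence $\mathcal I(y_n(t))\to\mathcal I(y_0)$ as $t\to0$, uniformly in $n$. A nonzero $\theta\ge0$ supported near $0$ gives a contradiction. $\square$

## 5 The Logarithmic Law in a Channel

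**Assumption 5.1 (Channel)** *The domain is the channel, $a_1\le b_1$ are constants, and $y_0\in V\cap C_0^\infty(\Omega)^2$. We put $d=\operatorname{dist}(0,[a_1,b_1])$.*

Assumption 4.1 then holds with $D=4\pi d$. After a reflection we may suppose that $d\in[a_1,b_1]$. The case $a_1=b_1$ is pressure-driven flow with wall-normal control.

We construct eddies whose Reynolds stress equals $dz$ near the wall, so that its divergence cancels the streamwise force. We work in the lower half, with $(x,z)=(x_1,x_2)$, and reflect the eddies to the upper half. The mean in $x$ is $\langle\cdot\rangle$, and $\partial_x^{-1}$ is the antiderivative with zero mean. By $[f]$ we denote the sum of the moduli of the Fourier coefficients in $x$. Thus $|f|\le[f]$ and $[fg]\le[f][g]$.

Fix $\sigma\in[0,\frac16)$ and small $\eta,\ell>0$, with $y_0=0$ for $z\le3\ell$. Put

$$k_1=1,\quad k_{j+1}=k_j+n_j,\quad n_j=\lceil\eta k_j^{1-\sigma}\rceil,\qquad\rho(z)=z^{1/2}+\eta z^\sigma,\qquad\mu=\sqrt\ell/T .$$

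Below, $C_0$ denotes absolute constants. Other constants may depend on these fixed parameters.

**Lemma 5.2 (Eddies)** *If $\eta$ and $\ell$ are smaller than an absolute constant, there is a smooth $\psi$, supported in $\delta\le z\le\mu^2t^2$, such that $\psi$ and $w=(\psi_z,-\psi_x)$ have the following properties.*

(a) *$\langle w\rangle=0$, and $S:=\langle w_1w_2\rangle=d\,z\,A(\mu t/\sqrt z)^2A(z^2/\delta^2)^2$.*

(b) *$[\partial_x^m\partial_z^i\partial_t^n\psi]\lesssim z^{(3-\sigma-n)/2-m-i}$ for $m+i\le4$ and $n\le1$.*

(c) *At height $z$, every nonzero $x$-frequency of a derivative of $\psi$, or of a product of two such derivatives, has modulus at least $\eta^2z^{2\sigma-1}$.*

(d) $\displaystyle\int_0^T\!\!\int_0^\ell\langle|\nabla w|^2\rangle\,dz\,dt\le dT\Big(\kappa\log\frac1\delta+C_0\eta\int_\delta^1z^{\sigma-1}dz\Big)+C.$

*Proof:* Suppose that $|F(r)|+|rF'(r)|\le C_0e^{-r/2}$. For $k\in[k_j,k_{j+1}]$ we have $k\le2k_j$, and hence

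$$|F(kz)-F(k_jz)|\le C_0(k^{-1}+\eta k^{-\sigma})e^{-kz/4}.$$

Integrating over $k\ge1$, we find for $z\le1$ that

$$\Big|z\sum_jn_jF(k_jz)-\int_0^\infty F\Big|\le C_0\rho(z).\tag{13}$$

Call $j$ *low* at height $z$ if $k_jz\le2\eta z^\sigma$. The low indices satisfy $z\sum n_j\le4\rho(z)$.

Let $A_j(z)=A(k_jz^{1-\sigma}/\eta)$. This function equals one unless $j$ is low, and its $z\partial_z$-derivatives are uniformly bounded. Define

$$\Psi=\sum_j(2n_j)^{1/2}k_j^{-2}A_j(z)\operatorname{Re}\big(\varphi_*(k_jz)e^{-\mathrm ik_jx}\big).$$

Let $F_K$ and $F_N$ be the integrands of $K(\varphi_*)$ and $N(\varphi_*)$. By orthogonality,

$$-\langle\Psi_z\Psi_x\rangle=z\,s(z),\qquad s(z)=z\sum_jn_jA_j^2F_K(k_jz).$$

Applying $z\partial_z$ to $zF(kz)$ replaces $F$ by $(rF)'$, which has integral zero. Thus (11) and (13) give $|(z\partial_z)^i(s-1)|\le C_0\rho$ for $i\le4$. In particular, $s\ge\frac12$ on $(0,\ell]$. Set

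$$\psi=(d/s)^{1/2}A(\mu t/\sqrt z)\,A(z^2/\delta^2)\,\Psi .$$

Multiplying a stream function by a real function of $(z,t)$ multiplies its stress by the square of that function. This proves (a).

By (11) and $n_j^{1/2}\lesssim n_jk_j^{-(1-\sigma)/2}$, the left side of (b) is bounded by a multiple of

$$z^{2-i-n/2}\int_1^\infty k^{m-(1-\sigma)/2}e^{-kz/4}\,dk,$$

which proves (b).

Only frequencies $k_j\ge\eta z^{\sigma-1}$ are present at height $z$. Their mutual distances are at least $\eta(\eta z^{\sigma-1})^{1-\sigma}\ge\eta^2z^{2\sigma-1}$. This proves (c).

For (d), use Parseval's identity. By (11), the $j$-th mode always contributes at most $C_0dn_je^{-k_jz/2}$ to $\langle|\nabla w|^2\rangle$. If $2\delta\le z\le\mu^2t^2/4$ and $j$ is not low, it contributes at most

$$dn_j\big(F_N(k_jz)+C_0\rho(z)e^{-k_jz/2}\big).$$

By (13), $\langle|\nabla w|^2\rangle\le d(\kappa+C_0\rho)/z$ in this range, and $\langle|\nabla w|^2\rangle\le C_0d/z$ everywhere. The rest of the support lies in $[\delta,2\delta]\cup[\mu^2t^2/4,\mu^2t^2]$ and contributes $O(1)$. $\square$

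The moment condition in (7) ensures that the resulting mean flow has bounded enstrophy.

**Lemma 5.3 (Mean Flow)** *Let $U$ solve $U_t-\nu U_{zz}=d-S_z$ across the channel, with the right side extended evenly and with zero initial and boundary values. Then, uniformly in $t$,*

$$|U|\lesssim z^{1/2},\qquad|U_z|\lesssim(z+\delta)^{-1/2},\qquad\int U_z^2\,dz\lesssim1,\qquad|U_{zz}|\lesssim z^{-3/2}\ \text{ for }z\ge\delta.\tag{14}$$

*Proof:* Define

$$U^{\rm in}=\frac d\nu\int_0^zr\big(A(r^2/\delta^2)^2-1\big)\,dr,\qquad U^{\rm out}=d\,\partial_z\Big(z\int_0^t\big(1-A(\mu r/\sqrt z)^2\big)\,dr\Big).$$

By (7), $U^{\rm in}=\sqrt\delta\,P_1(z/\delta)$, where $P_1$ is smooth and vanishes at $0$ and on $[2,\infty)$. Likewise, $U^{\rm out}=tP_2(z/t^2)$, where $P_2$ is smooth, vanishes on $[0,\mu^2/4]$, and equals $d$ on $[\mu^2,\infty)$.

For $t\ge t_0:=3\sqrt\delta/\mu$, at least one of the two cutoffs in $S$ equals one near any given height. Therefore

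$$d-S_z=U_t^{\rm out}-\nu U_{zz}^{\rm in}\qquad(t\ge t_0).$$

The function

$$\bar U=A(t/t_0)(U^{\rm in}+U^{\rm out})+\big(1-A(t/t_0)\big)\,d\,t\,A(z/\delta)$$

has zero initial and boundary values and is independent of $z$ near the midline. It satisfies (14) by the scaling forms above.

Let $h=d-S_z-\bar U_t+\nu\bar U_{zz}$. For $t\le2t_0$, this is a fixed smooth function of $(z/\delta,t/\sqrt\delta)$ that vanishes for $z\ge36\delta$. For $t\ge2t_0$, it equals $\nu t^{-3}P_2''(z/t^2)$. Hence

$$\|h(t)\|_*\lesssim(1+t/\sqrt\delta)^{-3}.$$

Duhamel's formula and Lemma 2.1 show that $R=U-\bar U$ satisfies $\|R(t)\|_*\lesssim\sqrt\delta$ and

$$|R_z|\lesssim\nu^{-1/2}\int_0^t(t-r)^{-1/2}(1+r/\sqrt\delta)^{-3}dr\lesssim\nu^{-1/2}\delta^{1/4}=\delta^{-1/2}.$$

Thus $|R_z|\lesssim\sqrt\delta/(z+\delta)$ and $|R_{zz}|\lesssim\sqrt\delta/z^2$, which gives (14) for $R$. $\square$

We can now prove the main result.

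**Theorem 5.4** *Let Assumption 5.1 hold.*

(a) *For every $\beta\in(0,\frac12)$ there is $M=M(\beta,d,T,y_0)$ such that, if $a_2\le-Mz^{-\beta}$ and $b_2\ge Mz^{-\beta}$, then*

$$\Phi(\nu)=16\sqrt2\,\pi\,\alpha_RTd\,\log\frac1\nu+O(1)\qquad\text{as }\nu\to0.$$

(b) *For every $\epsilon>0$ there is $M=M(\epsilon,d,T,y_0)$ such that, if $a_2\le-M$ and $b_2\ge M$, then for small $\nu$*

$$16\sqrt2\,\pi\,\alpha_RTd\log\frac1\nu-C\le\Phi(\nu)\le(1+\epsilon)\,16\sqrt2\,\pi\,\alpha_RTd\log\frac1\nu+C.$$

*In both cases, $\Phi$ stays bounded as $\nu\to0$ if and only if $a_1\le0\le b_1$.*

*Proof:* Theorem 4.3 gives the lower bounds. For the upper bounds, take $\sigma=\beta/3$ in (a). In (b), take $\sigma=0$ and $\eta$ so small that $C_0\eta\le\epsilon\kappa$.

Put $g=(y_0\cdot\nabla)y_0-\nu\Delta y_0$. Add to $U$ the solution of the same heat problem with right side $-\langle g_1\rangle$. This right side is uniformly smooth and supported away from the walls, so the added function is bounded in $C^2$. The sum, again called $U$, therefore satisfies (14). Define

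$$y=y_0+Ue_1+w.$$

This field is solenoidal and has the required initial and boundary values. Since $w$ and $y_0$ have disjoint supports,

$$y_t+(y\cdot\nabla)y-\nu\Delta y=de_1+\sum_{i=0}^3f^{(i)},$$

where

$$\begin{aligned}
f^{(0)}&=g-\langle g_1\rangle e_1+U\partial_xy_0+y_{0,2}U_ze_1,&\quad f^{(1)}&=w_t-\nu\Delta w,\\
f^{(2)}&=(w\cdot\nabla)w-S_ze_1,& f^{(3)}&=Uw_x+w_2U_ze_1 .
\end{aligned}$$

Each $f_1^{(i)}$ has zero mean, because $\langle y_{0,2}\rangle=0$, $\langle w\rangle=0$ and $\langle w\cdot\nabla w_1\rangle=S_z$. Set $\pi_i=\partial_x^{-1}f_1^{(i)}$.

By (14), $f^{(0)}$ and $\nabla\pi_0$ are bounded. On the support of $w$ we have $\nu\le z^{3/2}$. Lemma 5.2(b) and (14) then give the first of the following estimates, and Lemma 5.2(c) gives the second:

$$[f^{(i)}]+z[\partial_zf^{(i)}]\lesssim z^{-\sigma},\qquad|\pi_i|+z|\partial_z\pi_i|\lesssim z^{1-3\sigma}\qquad(i=1,2,3).\tag{15}$$

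The same estimates hold in the upper half. Hence $y$ solves (2) with pressure $-\sum_i\pi_i$ and control

$$u=de_1+\sum_{i=0}^3\big(f^{(i)}-\nabla\pi_i\big)=(d,u_2),\qquad|u_2|\le Mz^{-3\sigma},$$

where $M$ is independent of $\nu$. This control is admissible.

Finally, $\nabla w$ is orthogonal to $\nabla(y_0+Ue_1)$, so $E(y)=E(w)+O(1)$. Lemma 5.2(d), applied to two walls of length $2\pi$, and (5) complete the proof. $\square$

**Remark 5.5 (Size of the Bounds)** If $y_0=0$, then $f^{(0)}=0$ and $f^{(i)}$ is proportional to $d^{i/2}$. Thus any prescribed $M>0$ suffices when $d$ is small enough. We do not know whether a logarithmic upper bound holds for small $M$ and large $d$, or in the setting of Proposition 4.4.

## 6 Consequences for Optimal Solutions

The bounded remainder in Theorem 5.4(a) controls the enstrophy away from the walls uniformly in $\nu$.

**Corollary 6.1 (Inviscid Limit)** *Under the hypotheses of Theorem 5.4(a), globally optimal states $y_\nu$ satisfy*

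$$\int_Q\big(z^{1/2}|\nabla y_\nu|^2+z^{-3/2}|y_\nu|^2\big)\le C.\tag{16}$$

*Every sequence $\nu\to0$ has a subsequence along which $y_\nu$ converges strongly in $L^2(Q)$ to a weak solution of the Euler equations with a force in $U_{\rm ad}$. The limit satisfies (16), and hence the no-slip condition.*

*Proof:* We have $E(y_\nu)\le\kappa TD\log(1/\delta)+C$. Subtracting (12) gives

$$\int_{Q\cap\{z>r\}}|\nabla y_\nu|^2\le\kappa TD\log(1/r)+C\qquad(0<r\le\ell_0).$$

Integration against $r^{-1/2}dr$ bounds the first term in (16). The weighted Hardy inequality then bounds the second.

The subspace of $H$ defined by the spatial norm in (16) is compactly embedded in $H$. By (2), $\partial_ty_\nu$ is bounded in $L^2(0,T;(V\cap H^3)')$. The Aubin-Lions lemma gives strong convergence of a subsequence. Since $U_{\rm ad}$ is weakly compact, we can pass to the limit in (6). $\square$

For a minimizer $(y,u)$ with adjoint state $\lambda$, the coercivity condition [11, Assumption 3.4] reads

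$$\Upsilon(v,h):=\frac{\alpha_Q}2\|v\|^2+\frac{\alpha_T}2\|v(T)\|^2+\frac{\alpha_R}2\|\operatorname{curl}v\|^2+\frac\gamma2\|h\|^2+\int_Q\lambda\cdot(v\cdot\nabla)v\ge\varrho\|h\|^2,\tag{17}$$

with $L^2$ norms and some $\varrho>0$. It is required for all $h\in U_{\rm ad}-U_{\rm ad}$, where $v$ solves the linearized state equation with force $h$ and zero initial value.

**Corollary 6.2 (Symmetry Breaking and Loss of Coercivity)** *Assume the hypotheses of Theorem 5.4(a) or (b), with $d>0$. Let $y_0,y_Q,y_T,a,b$ be independent of $x_1$. Then, for small $\nu$, no globally optimal state is independent of $x_1$. There are infinitely many global minimizers, and (17) fails at each of them.*

*Proof:* A state independent of $x_1$ is a parallel flow. Test (6) with $\theta(t)\theta_1(x_2/\sqrt\nu)e_1$, where $\theta$ and $\theta_1$ are nonzero, nonnegative bump functions in $(0,T)$ and $(0,1)$. The nonlinear term vanishes, and Hardy's inequality gives $d\sqrt\nu\lesssim\nu^{3/4}E(y)^{1/2}$. Thus $E(y)\ge c\nu^{-1/2}$, and by Theorem 5.4 the state is not optimal.

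Now fix a small $\nu$ and a minimizer $(y,u)$. Its translates $(y+v_r,u+h_r)$ by $re_1$ are minimizers too. We have $h_r\to0$ as $r\to0$. Also $h_r\ne0$ for small $r\neq0$, since $u$ depends on $x_1$.

The Lagrangian is quadratic in $(y,u)$, so the adjoint equation and the variational inequality give

$$0=J(y+v_r,u+h_r)-J(y,u)=(\gamma u-\lambda,h_r)+\Upsilon(v_r,h_r)\ge\Upsilon(v_r,h_r).$$

In $W=L^2(0,T;V)\cap H^1(0,T;V')$, we have $v_r=O(\|h_r\|)$, and $v_r$ differs from the linearized state $\tilde v_r$ by $O(\|h_r\|^2)$. This follows from the standard estimates recalled in [11, Lemmas 2.2 and 2.3], with constants depending on $\nu$. Since $\Upsilon$ is a bounded quadratic form on $W\times L^2(Q)^2$, we get $\Upsilon(\tilde v_r,h_r)\le C_\nu\|h_r\|^3$. This excludes (17). $\square$

## 7 The Logarithmic Law in Bounded Domains

We finally show that the constant in Theorem 4.3 is attained in the setting of [11], with a bounded domain and bounds in $L^2$. The eddies are needed only along one flat piece of the wall, because the pressure can transfer the entire circulation there.

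**Theorem 7.1** *Let $\Omega$ be bounded, smooth and simply connected. Suppose that $z=x_2$ on a nondegenerate closed rectangle $\Pi=I\times[0,\ell_1]\subset\overline\Omega$. Let $y_0\in V\cap C_0^\infty(\Omega)^2$, $g\in C^\infty(\overline\Omega)^2$ and $\beta\in(0,\frac12)$. Put*

$$a=g-Mm,\qquad b=g+Mm,\qquad m=\big(z^{1/2},\ z^{1/2}+z^{-\beta}\mathbf 1_\Pi\big).$$

*Then, for all sufficiently large $M$, the expansion (4) holds with $D=\big|\oint_{\partial\Omega}g\cdot\tau\big|$.*

*Proof:* After a reflection, we may assume that $\tau=e_1$ in $\Pi$ and $\oint g\cdot\tau=D$. The component $u_2$ does not contribute to the circulation inside $\Pi$. Hence Assumption 4.1 holds, and Theorem 4.3 gives the lower bound.

Choose $\theta\in C_0^\infty(\operatorname{int}I)$ with $\int\theta^2=1$. Take $\psi,w,U$ from Lemmas 5.2 and 5.3, with $d=D$, $\sigma=\beta/3$ and $3\ell\le\ell_1$. Define $f^{(i)}$ and $\pi_i$ for $i=1,2,3$ as before. With $Z=\int_0^zU$, set

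$$y=y_0+(\partial_z,-\partial_x)\Big(\theta\psi+\theta^2\big(1-A(z/\ell)\big)Z\Big),$$

where the second term is extended by zero outside $\Pi$. Let $f=y_t+(y\cdot\nabla)y-\nu\Delta y$.

By (14), the function $Z_t-\nu Z_{zz}=d\,z-S-\nu U_z(0,t)$ is bounded, and $f$ is bounded for $z\ge\ell$. For $z<\ell$, we have $f=0$ outside $\Pi$, while inside $\Pi$

$$y=\theta w+\theta^2Ue_1-\big(\theta'\psi+(\theta^2)'Z\big)e_2 .$$

By Lemma 5.2(b) and (14), each term of $f_1$ containing a derivative of $\theta$ is $O(z^{1-\sigma})$ or $O(\nu z^{1/2})$. The same estimates bound $f_2$. We obtain

$$f_1=D\theta^2+\sum_{i=1}^3\theta^if_1^{(i)}+O(z^{1/2}),\qquad f_2=O(z^{-\sigma}).$$

Extend $\theta$ by zero along $\partial\Omega$. The boundary field $g-D\theta^2e_1$ has zero circulation, so it is the boundary value of $\nabla q$ for some $q\in C^\infty(\overline\Omega)$. The field $y$ is the state of the control

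$$u=f+\nabla q-\nabla\sum_{i=1}^3\theta^i\pi_i .$$

By (15) and $1-3\sigma>\frac12$, this control satisfies $|u-g|\lesssim m$ componentwise. It is therefore admissible for large $M$.

Outside $\Pi\cap\{z<\ell\}$, the gradient of $y$ is bounded. Inside,

$$|\nabla y|^2=\theta^2|\nabla w|^2+2\theta^3U_z\partial_zw_1+\theta^4U_z^2+O(z^{-\sigma}).$$

Integrate by parts once in $x$ and use Lemma 5.2(b), (c). This replaces $|\nabla w|^2$ by its mean and removes the second term, with an integrable error $O(z^{-3\sigma})$. Lemmas 5.2(d) and 5.3 then give $E(y)\le\kappa TD\log(1/\delta)+C$, and (5) yields (4). $\square$

## References

[1] F. Abergel and R. Temam. On some control problems in fluid mechanics. *Theoretical and Computational Fluid Dynamics*, 1:303–325, 1990.

[2] A. Agrachev and A. Sarychev. Navier-Stokes equations: controllability by means of low modes forcing. *Journal of Mathematical Fluid Mechanics*, 7:108–152, 2005.

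[3] T. Bewley. A fundamental limit on the balance of power in a transpiration-controlled channel flow. *Journal of Fluid Mechanics*, 632:443–446, 2009.

[4] F. Busse. Bounds for turbulent shear flow. *Journal of Fluid Mechanics*, 41:219–240, 1970.

[5] O. Costin and V. Maz'ya. Sharp Hardy-Leray inequality for axisymmetric divergence-free fields. *Calculus of Variations and Partial Differential Equations*, 32:523–532, 2008.

[6] C. De Lellis and L. Székelyhidi. Dissipative continuous Euler flows. *Inventiones Mathematicae*, 193:377–407, 2013.

[7] C. Doering and P. Constantin. Energy dissipation in shear driven turbulence. *Physical Review Letters*, 69:1648–1651, 1992.

[8] C. Doering and I. Tobasco. On the optimal design of wall-to-wall heat transport. *Communications on Pure and Applied Mathematics*, 72:2385–2448, 2019.

[9] G. Eyink. Turbulent flow in pipes and channels as cross-stream "inverse cascades" of vorticity. *Physics of Fluids*, 20:125101, 2008.

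[10] K. Fukagata, K. Sugiyama, and N. Kasagi. On the lower bound of net driving power in controlled duct flows. *Physica D*, 238:1082–1086, 2009.

[11] R. Griesse, M. Hintermüller, and M. Hinze. Differential stability of control constrained optimal control problems for the Navier-Stokes equations. *Numerical Functional Analysis and Optimization*, 26:829–850, 2005.

[12] L. Infeld and T. Hull. The factorization method. *Reviews of Modern Physics*, 23:21–68, 1951.

[13] T. Kato. Remarks on zero viscosity limit for nonstationary Navier-Stokes flows with boundary. In *Seminar on Nonlinear Partial Differential Equations*, pages 85–98. Springer, New York, 1984.

[14] J. Kelliher. Vanishing viscosity and the accumulation of vorticity on the boundary. *Communications in Mathematical Sciences*, 6:869–880, 2008.

[15] M. J. Lighthill. Introduction: Boundary layer theory. In L. Rosenhead, editor, *Laminar Boundary Layers*, pages 46–113. Oxford University Press, 1963.

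[16] T. Roubíček and F. Tröltzsch. Lipschitz stability of optimal controls for the steady-state Navier-Stokes equations. *Control and Cybernetics*, 32:683–705, 2003.

[17] B. Stratford. The prediction of separation of the turbulent boundary layer. *Journal of Fluid Mechanics*, 5:1–16, 1959.

[18] D. Wachsmuth. Regularity and stability of optimal controls of instationary Navier-Stokes equations. *Control and Cybernetics*, 34:387–410, 2005.
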